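# Length and surface area estimation under a one-sided rolling condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the Minkowski content $L_0(G)$ of a compact set $G\subset(0,1)^d$, $d\ge2$, from $n$ uniform points labelled as inside or outside $G$. Pateiro-López and Rodríguez-Casal obtained the rate $(\log n/n)^{1/(d+1)}$ when a ball rolls on both sides of the boundary. We keep the outer condition, $r$-convexity, and replace the inner one by standardness. This admits edges, corners and all convex bodies. Given $r$ and the standardness constant, we define an estimator whose root mean squared error is uniformly $O(n^{-(3d+4)/((d+2)(d+3))})$. For a small enough standardness constant this rate is minimax, up to a constant if $d=2$ and up to a power of $\log n$ if $d\ge3$. If a ball of radius $r$ also rolls inside $G$, the same estimator has error $O(n^{-4(d+2)/((d+1)(d+5))})$. A variant that needs neither constant attains both rates almost surely, up to a factor $\log\log n$.

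*Keywords:* Minkowski content; set estimation; $r$-convexity; standard set; minimax rate; Macbeath region

*2020 Mathematics Subject Classification:* Primary 62G05; Secondary 62C20, 62G20, 60D05

## 1. Introduction

This paper concerns the estimation of the surface area of a compact set $G\subset\mathbb R^d$ whose boundary need not be smooth. The data are $n$ uniform points in a cube around $G$, with labels telling which of them fall in $G$. Cuevas, Fraiman and Rodríguez-Casal [11] obtained the rate $n^{-1/(2d)}$ in this model. Pateiro-López and Rodríguez-Casal [14, Theorem 2] improved it to $(\log n/n)^{1/(d+1)}$, almost surely, when a ball of radius $r$ rolls freely on both sides of the boundary.

Faster rates have since been found for smooth sets. Under the same rolling condition, the perimeter of the $\alpha$-shape converges at rate $(\log n/n)^{2/3}$ in the plane [3]. With further differentiability of the boundary, the $r$-convex hull gives $(\log n/n)^{2/(d+1)}$ in every dimension [1]. For smooth boundaries, the graph cut bound of [13, Theorem 1.6] gives $n^{-\min(2/5,\,4/(d+5))}$ at the best bandwidth.

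The inner rolling ball excludes sets as simple as a cube, a cylinder or a lens, and less is known without it. Consistency for a broad class of planar $r$-convex sets is proved in [10]. The closest quantitative result is that of Cholaquidis, Cuevas and Moreno [9]. They obtain $(\log n/n)^{1/d}$ for standard sets with polynomial parallel volume, which include standard sets of positive reach. The methods of [1], [3], [9] and [10] use only the points inside $G$.

Our objective is the optimal rate when $G$ is only $r$-convex and standard. Put
$$
\alpha_d=\frac{3d+4}{(d+2)(d+3)},\qquad \beta_d=\frac{4(d+2)}{(d+1)(d+5)}.
$$
We show that $n^{-\alpha_d}$ is attainable, uniformly for fixed values of $r$ and of the standardness constant. Since $\alpha_d>1/(d+1)$, this improves the rate of [14] under weaker hypotheses. If the standardness constant is small enough, the exponent $\alpha_d$ cannot be increased, even for convex bodies. As a complement, the same estimator converges at rate $n^{-\beta_d}$ when a ball of radius $r$ also rolls inside $G$. We claim no optimality for $\beta_d$. The estimator is defined through an optimization problem, for which we give no efficient algorithm.

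Section 2 introduces the classes of sets and describes their boundaries. Section 3 defines the estimator. Section 4 contains the results and their proofs.

## 2. Notation and previous concepts

Throughout, $d\ge2$ and $m=d-1$. In any Euclidean space, $\mu$ is Lebesgue measure, $B(x,s)$ and $\mathring B(x,s)$ are the closed and open balls, and $B=B(0,1)$. We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for the coordinate vectors, and $d_{\rm H}$ for the Hausdorff distance. The quantity to be estimated is
$$
L_0(G)=\lim_{s\downarrow0}\frac{\mu\{z:d(z,\partial G)\le s\}}{2s}.
$$

A closed set is *$r$-convex* if its complement is a union of open balls of radius $r$. For $r,\lambda>0$, let $\mathcal G=\mathcal G(r,\lambda)$ consist of the nonempty compact $r$-convex sets $G\subset[\lambda,1-\lambda]^d$ that are *standard* with constant $\lambda$:
$$
\mu(G\cap B(z,s))\ge\lambda s^d,\qquad z\in G,\quad 0<s\le1. \tag{1}
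$$
Let $\mathcal S=\mathcal S(r,\lambda)$ consist of those $G\in\mathcal G$ for which each boundary point lies in a closed ball of radius $r$ contained in $G$. Both classes grow as $r$ and $\lambda$ decrease.

Every convex body in $(0,1)^d$ belongs to $\mathcal G$ for small $\lambda$. The sets considered in [14] are $r$-convex unions of closed balls of radius $r$ (see [17]), so each belongs to $\mathcal S$ for small $\lambda$.

Positive constants $c,C$ depend only on $d,r,\lambda$, and $\asymp$ means equality up to such factors. We use John's theorem: a convex body $P\subset\mathbb R^m$ satisfies $p_0+O\subset P\subset p_0+mO$ for some centred ellipsoid $O$, with $p_0=0$ if $P=-P$.

The first lemma represents all the sets near $G$ as graphs in common coordinates.

**Lemma 1.** *There are constants $0<\rho<\varepsilon$ and $\Lambda$ with the following property. For $G\in\mathcal G$ and $z_0\in\partial G$ there are orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R$, centred at $z_0$, such that the cylinder $\mathcal C=\{\|x\|<\rho,\ |y|<2\varepsilon\}$ lies in $[0,1]^d$ and every $H\in\mathcal G$ with $d_{\rm H}(G,H)\le\rho$ satisfies*
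$$
H\cap\mathcal C=\{(x,y)\in\mathcal C:y\ge f_H(x)\}.
$$
*Here $|f_H|\le\varepsilon$, $f_H$ is $\Lambda$-Lipschitz, and $f_H+\Lambda\|x\|^2$ is convex. If $H\in\mathcal S$, then $\nabla f_H$ is $C$-Lipschitz.*

*Proof.* Approximating $z\in\partial H$ from the complement gives a unit vector $\nu$ with $\mathring B(z+r\nu,r)\cap H=\varnothing$, that is,
$$
\langle z'-z,\nu\rangle\le\|z'-z\|^2/(2r),\qquad z'\in H. \tag{2}
$$
No boundary point is a density point of $H$, so $\mu(\partial H)=0$. By (1), the interior of $H$ is dense in $H$.

Put $c_0=2^{-d-1}\lambda$, $s=\min(\lambda,c_0r/18)$, $\varepsilon=c_0s/32$ and $B_0=\mathring B(z_0,4\varepsilon)\subset[0,1]^d$. Let $g$ be the centroid of $G\cap B(z_0,s)$. A slab of width $2c_0s$ contains at most half the volume of this set. Hence, for each unit vector $\nu$, the maximum of $\langle\cdot,\nu\rangle$ over the set is at least $\langle g,\nu\rangle+c_0s$.

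Let $d_{\rm H}(G,H)\le\varepsilon$ and $z\in\partial H\cap B_0$. Applying (2) to a point $z'$ within $\varepsilon$ of the maximizer gives
$$
\langle g-z_0,\nu\rangle\le-c_0s+5\varepsilon+9s^2/(2r)\le-c_0s/2 .
$$
In particular $g\ne z_0$. Take the $y$-axis along $e=(g-z_0)/\|g-z_0\|$, so that $\langle e,\nu\rangle\le-c_0/2$. Consider the open cone
$$
\mathcal K=\{v\ne0:\|v/\|v\|-e\|<c_0/4\}=\{y>\Lambda_0\|x\|\}.
$$
By (2), $(z-\mathcal K)\cap B_0$ misses $H$. Thus a segment in $B_0$ that starts in the interior of $H$, with direction in $\mathcal K$, never meets $\partial H$. By density, $(z'+\mathcal K)\cap B_0\subset H$ for every $z'\in H\cap B_0$.

Let $\rho=\varepsilon/(2+3\Lambda_0)$ and $d_{\rm H}(G,H)\le\rho$. Then $H$ meets $B(z_0,\rho)$. It omits a point of $B(z_0,2\rho)$, because $G$ has an outer ball at $z_0$. The cone property now yields the representation, with $|f_H|\le\varepsilon$ and Lipschitz constant $\Lambda_0$.

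For two points of the graph, (2) gives $f_H(x')\ge f_H(x)+\langle p,x'-x\rangle-\Lambda\|x'-x\|^2$, with $p=p(x)$ and a constant $\Lambda\ge\Lambda_0$. This proves the convexity assertion. If $H\in\mathcal S$, the inner ball at $z$ has centre $z-r\nu$, and the same argument makes $f_H-\Lambda\|x\|^2$ concave. Together these bounds make $\nabla f_H$ Lipschitz. ∎

We note two consequences for $G\in\mathcal G$. First, $\partial G$ is covered by at most $C$ Lipschitz graphs. The Minkowski content of a compact Lipschitz image of a bounded subset of $\mathbb R^m$ equals its Hausdorff measure [12, Theorem 3.2.39]. So $L_0(G)$ exists, is the area of $\partial G$, and is at most $C$. Second,
$$
G\cap B(z,\rho/32)\ \text{ contains a ball of radius }c,\qquad z\in G. \tag{3}
$$
This is clear if $d(z,\partial G)\ge\rho/64$. Otherwise, use the cone $\mathcal K$ at a nearest boundary point.

## 3. The sampling model and the estimator

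We observe $(Z_i,\delta_i)$, $1\le i\le n$, where $n\ge4$, the $Z_i$ are independent and uniform on $[0,1]^d$, and $\delta_i=\mathbf 1_{\{Z_i\in G\}}$. The first $n_1=\lfloor n/2\rfloor$ observations form the *pilot sample*. Put $n_2=n-n_1$.

Partition $[0,1]^d$ into cubes of side $1/n$, and let $Q_i$ be the cube containing $Z_i$. The sets compatible with the pilot sample are
$$
\mathcal V=\{H\in\mathcal G:\text{ for each }i\le n_1\text{ there is }z\in Q_i\text{ with }\mathbf 1_H(z)=\delta_i\}.
$$
If $G\in\mathcal G$, then $G\in\mathcal V$.

A *kernel* is a bounded Borel function $h$ of two labelled points. For $\mathcal W\subset\mathcal G$, define
$$
U(h)=\frac1{n_2(n_2-1)}\sum_{\substack{i,j>n_1\\ i\ne j}}h(Z_i,\delta_i,Z_j,\delta_j),\qquad
\mathcal R(h,\mathcal W)=\sup_{H\in\mathcal W}\mathrm E_H\big(U(h)-L_0(H)\big)^2,
$$
with $\sup\varnothing=0$. Call $h$ *admissible* if
$$
\mathcal R(h,\mathcal V)\le\inf_{h'}\mathcal R(h',\mathcal V)+n^{-2\alpha_d}.
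$$
Among the admissible kernels, let $\hat h$ minimize $\mathcal R(h,\mathcal V\cap\mathcal S)$ to within $n^{-2}$. The estimator is
$$
L_n=U(\hat h). \tag{4}
$$
Only finitely many classes $\mathcal V$ can occur. We fix one choice of $\hat h$ for each, so $L_n$ is measurable.

**Remark 1.** To analyse (4) we exhibit one good kernel, and several known ideas enter its construction. Correction by a second subsample is used for volumes in [4], and higher-order corrections of integral functionals are classical [7]. Counting close pairs with opposite labels is the graph cut method of [13]. Here the pairs are counted in Macbeath regions of the boundary, a standard tool for random polytopes [6]. These regions are elongated along the edges of $G$.

## 4. Theoretical results

Theorems 1 and 2 determine the optimal exponent on $\mathcal G$ for small $\lambda$. Corollary 1 is the almost sure statement to be compared with [14, Theorem 2].

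**Theorem 1.** *For $d\ge2$ and $r,\lambda>0$, there is a constant $C$ such that, for all $n\ge4$, the estimator (4) satisfies*
$$
\sup_{G\in\mathcal G}\mathrm E_G(L_n-L_0(G))^2\le Cn^{-2\alpha_d},\qquad
\sup_{G\in\mathcal S}\mathrm E_G(L_n-L_0(G))^2\le Cn^{-2\beta_d}.
$$

**Theorem 2.** *Let $d\ge2$, $r>0$ and $0<\lambda\le20^{-d}\mu(B)$, with $B\subset\mathbb R^d$. There are $c>0$ and $C\ge0$, depending only on $d$, such that for all large $n$ every estimator $\hat L$ satisfies*
$$
\sup_{G\in\mathcal G,\ G\ \mathrm{convex}}\mathrm E_G|\hat L-L_0(G)|\ge c\,n^{-\alpha_d}(\log n)^{-C}.
$$
*For $d=2$ one can take $C=0$.*

**Corollary 1.** *There are estimators $\tilde L_n$, not depending on $r$ or $\lambda$, with the following property. If $G\in\mathcal G(r,\lambda)$ for some $r,\lambda>0$, then with probability 1*
$$
|\tilde L_n-L_0(G)|=O(n^{-\alpha_d}\log\log n).
$$
*If $G\in\mathcal S(r,\lambda)$ for some $r,\lambda>0$, the same holds with $\beta_d$ in place of $\alpha_d$.*

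**Remark 2.** We have $\alpha_2=1/2$ and $\alpha_3=13/30$, against the exponents $1/3$ and $1/4$ of [14]. The exponent $1/d$ of [9] equals $\alpha_d$ for $d=2$ and is smaller for $d\ge3$. On smooth sets, $\beta_d$ exceeds both $2/(d+1)$ and $4/(d+5)$.

**Remark 3.** Condition (1) cannot simply be dropped. Two boxes of thickness $n^{-2}$ are convex and may have very different surface areas, yet with probability tending to 1 neither contains a sample point.

### 4.1. Proof of Theorem 1

The proof rests on three propositions. Proposition 1 covers the boundary by cells of volume of order $1/n$ and bounds their weights. Proposition 2 shows that the sets in $\mathcal V$ are close to $G$ in every cell. Proposition 3 constructs a kernel whose risk is controlled by the weights.

Comparison with $h=0$ shows that $\mathcal R(\hat h,\mathcal V)\le C$ always holds. We may therefore assume that $n$ is large.

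We first reduce the problem to convex functions. Fix $G\in\mathcal G$ and a maximal $\rho/16$-separated subset of $\partial G$, which has at most $C$ points. Let $H\in\mathcal G$ satisfy $d_{\rm H}(G,H)\le\rho/32$. For $z\in\partial H$, the ball $B(z,\rho/16)$ meets $G$ and contains $z+\rho\nu/16\notin G$. Hence $\partial H$ is covered by the balls of radius $\rho/8$ about the chosen points. Take a smooth partition of unity on their union, supported in the concentric open balls of radius $\rho/4$, with derivative bounds independent of $G$.

At each chosen point, use the coordinates of Lemma 1 and replace $y$ by $y+(\Lambda+1)\|x\|^2$. This change preserves volume. In the resulting *chart*, $H$ is the epigraph of the convex function $u_H=f_H+(\Lambda+1)\|x\|^2$. Then $L_0(H)$ is the sum over the charts of
$$
J(u_H)=\int F(x,u_H,\nabla u_H)\,dx,
$$
where, with $\chi$ the corresponding member of the partition of unity,
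$$
F(x,y,p)=\chi\big(x,y-(\Lambda+1)\|x\|^2\big)\sqrt{1+\|p-2(\Lambda+1)x\|^2}.
$$
The function $F$ is smooth and supported in $\|x\|<\rho/4$. Each of its derivatives involving $p$ is bounded.

Write $u=u_G$ and extend it to a convex $C$-Lipschitz function on $\mathbb R^m$. Note that $u-\|x\|^2$ is convex on $\mathring B(0,\rho)$, and that the band $\{\|x\|<\rho,\ |y-u(x)|<\varepsilon\}$ lies in the chart.

**Proposition 1.** *There are at most $Cn$ points $x_k\in B(0,\rho/4)$, with numbers $t_k>0$ and symmetric positive definite matrices $A_k$, for which the following holds. Put*
$$
E_k(s)=x_k+sA_kB,\qquad a_k=\det A_k,\qquad b_k=t_k\|A_k^{-1}\|,\qquad \omega_k=a_kb_k^2,
$$
*and let $\ell_k$ be an affine function supporting $u$ at $x_k$.*

(i) *The sets $E_k(1/2)$ cover $B(0,\rho/4)$. No point lies in more than $C$ of the sets $E_k(12m)$, and $\|A_l^{-1}A_k\|\le C$ if $E_k(12m)$ meets $E_l(12m)$.*

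(ii) *$0\le u-\ell_k\le t_k$ on $E_k(12m)$.*

(iii) *$a_kt_k\asymp1/n$, $\ cn^{-2/(d+1)}\le t_k\le Cn^{-1/d}$, and $\|A_k\|\le\sqrt{t_k}\le b_k\le C$.*

(iv) *$\max_k\omega_k\le Cn^{-d/(d+2)}$ and $\sum_k\omega_k\le Cn^{-2/(d+2)}$.*

(v) *If $G\in\mathcal S$, then $t_k\le Cn^{-2/(d+1)}$, $\omega_k\le C/n$ and $\sum_k\omega_k\le Cn^{-2/(d+1)}$.*

*Proof.* Define
$$
\Delta_vu(x)=u(x+v)+u(x-v)-2u(x),\qquad M(x,t)=\{v:\Delta_vu(x)\le t\}.
$$
The set $M(x,t)$ is convex and symmetric, and $M(x,t)\subset M(x,st)\subset sM(x,t)$ for $s\ge1$. For $x\in B(0,\rho/2)$ and $t\le\rho^2/16$, the Lipschitz property and the strong convexity of $u$ give
$$
ctB\subset M(x,t)\subset\sqrt t\,B. \tag{5}
$$
Hence the equation $t\,\mu(M(x,t))=1/n$ has a unique solution $t(x)$, which lies between $cn^{-2/(d+1)}$ and $Cn^{-1/d}$. Put $M_x=M(x,t(x))$.

We need two lemmas. The first is the usual stability property of Macbeath regions. The second adapts the idea, used in [5], of counting such regions through polarity. In both proofs $\tilde u(v)\ge0$ denotes $(u-\ell)(x+v)$, where $\ell$ is an affine function supporting $u$ at $x$.

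**Lemma 2.** *If $a\in\frac12M(x,t)$, then $\frac14M(x,t)\subset M(x+a,t)\subset4M(x,t)$.*

*Proof.* We have $\tilde u\le t$ on $M(x,t)$ and $\tilde u(\pm a)\le t/2$. If $v\in\frac12M(x,t)$, then $a\pm v\in M(x,t)$, so $v\in M(x+a,2t)\subset2M(x+a,t)$.

If $v\in M(x+a,t)$, then $\tilde u(a+v)+\tilde u(a-v)\le2t$. Since $\pm v/2$ is the midpoint of $a\pm v$ and $-a$, we get $\tilde u(v/2)+\tilde u(-v/2)\le2t$. Thus $v/2\in2M(x,t)$. ∎

**Lemma 3.** *For $0<\tau\le\rho^2/16$ and $a>0$,*
$$
\mu\{x\in B(0,\rho/2):\mu(M(x,\tau))\le a\}\le Ca^2\tau^{-m}.
$$

*Proof.* Let $P(x)$ be the set of $p$ such that $u(x')\ge u(x)+\langle p,x'-x\rangle-\tau$ for all $x'$. It is a compact convex subset of $B(0,C)$, with support function $v\mapsto\inf_{s>0}(u(x+sv)-u(x)+\tau)/s$ [15, Section 23]. Put $S(p)=\{x':p\in P(x')\}$.

Suppose that $M=M(x,\tau)$ has measure at most $a$. For $v\in\partial M$, one of $\tilde u(\pm v)$ is at least $\tau/2$, say $\tilde u(v)$. Then $(\tilde u(sv)+\tau)/s\ge\tau/2$ for every $s>0$, and so $\max_{p,p'\in P(x)}\langle p-p',v\rangle\ge\tau/2$.

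Choose $p_0+O\subset P(x)\subset p_0+mO$ by John's theorem. The last inequality shows that the polar ellipsoid satisfies $O^\circ\subset(4m/\tau)M$. Hence $\mu(O)\ge c\tau^m/a$.

Let $p\in p_0+O/2$, $q\in O/2$ and $x'\in S(p)$. Adding the inequalities that express $p+q\in P(x)$ and $p\in P(x')$ gives $\langle q,x'-x\rangle\le2\tau$. Therefore $S(p)\subset x+4\tau O^\circ\subset x+16mM$.

Now consider the pairs $(x,p)$ with $p\in P(x)$ and $\mu(S(p))\le(16m)^ma$. Integrating first in $x$ shows that they form a set of measure at most $Ca$. Its section at each $x$ in the statement has measure at least $c\tau^m/a$. The lemma follows. ∎

Let $x,x'\in B(0,\rho/2)$ with $x'\in x+\frac12M_x$. By Lemma 2, $t(x)\mu(M(x',t(x)))$ is within a factor $4^m$ of $1/n$. Since $M(x',t)$ increases with $t$,
$$
4^{-m}\le t(x')/t(x)\le4^m,\qquad 4^{-d}M_x\subset M_{x'}\subset4^dM_x. \tag{6}
$$
For a small constant $\gamma$, choose a maximal family $x_k\in B(0,\rho/4)$ for which the sets $x_k+\gamma M_{x_k}$ are disjoint. These sets have measure at least $c/n$, so there are at most $Cn$ of them. Put $t_k=t(x_k)$ and choose $A_k$ with $24mA_kB\subset M_{x_k}\subset24m^2A_kB$. This gives (ii) and, by (5), also (iii).

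By maximality and (6), each $x\in B(0,\rho/4)$ lies in some $x_k+\gamma(1+4^{2d})M_{x_k}$. For small $\gamma$, this set is contained in $E_k(1/2)$. If $x\in E_k(12m)$, then $x_k+\gamma M_{x_k}$ lies in $x+4^dM_x$ and has measure at least $c\mu(M_x)$. Disjointness bounds the number of such $k$, and (6) compares their matrices. This proves (i).

The smallest eigenvalue of $A_k$ is $t_k/b_k$ and the others are at most $\sqrt{t_k}$. Thus $a_k\le t_k^{d/2}/b_k$, and
$$
\omega_k\le C\min\{t_k^{d/2},(nt_k)^{-1}\}\le Cn^{-d/(d+2)}.
$$

For the sum, let $b(x)\le C$ be $t(x)$ divided by the inradius of $M_x$. By (6) and disjointness, $\sum_k\omega_k\le C\int_{B(0,\rho/2)}b^2$. Fix $0<s\le C$ and put $\tau=(s/n)^{2/(d+2)}$. We split $\{b>s\}$ into two parts.

* If $t(x)>\tau$, then $\mu(M(x,\tau))\le1/(n\tau)$. By Lemma 3, these points have measure at most $Cn^{-2}\tau^{-d-1}=C\tau/s^2$.
* If $t(x)\le\tau$ and $b(x)>s$, then $M(x,\tau)\subset(\tau/t(x))M_x$ has inradius less than $\tau/s$. So $\Delta_vu(x)>\tau$ for one of the vectors $v=\sqrt m(\tau/s)e_i$. Along any line parallel to $v$, the integral of $\Delta_vu$ is $\|v\|^2$ times the total increase of the slope, hence at most $C\|v\|^2$. By Markov's inequality, these points also have measure at most $C\tau/s^2$.

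Consequently
$$
\int b^2\le C\int_0^Cs^{-1}(s/n)^{2/(d+2)}\,ds\le Cn^{-2/(d+2)},
$$
which proves (iv).

If $G\in\mathcal S$, then $M(x,t)\supset c\sqrt tB$. Hence $b_k^2\asymp t_k\asymp n^{-2/(d+1)}$. Since $\sum_ka_k\le C$, (v) follows. ∎

**Proposition 2.** *There are an event $\mathcal E$ and random variables $K_k\ge1$, determined by the pilot sample, with $\mathrm P(\mathcal E^c)\le Cn^{-2}$ and $\mathrm E(K_k^{2d+4}\mathbf 1_{\mathcal E})\le C$, such that the following holds on $\mathcal E$. Every $H\in\mathcal V$ satisfies $d_{\rm H}(G,H)\le\rho/32$. In every chart and for every $k$, we have $K_k\le\log^2n$, and the convex function*
$$
w_k(\xi)=\frac{(u_H-\ell_k)(x_k+A_k\xi)}{T_k},\qquad T_k=7K_kt_k,
$$
*is bounded by 1 in absolute value and is 1-Lipschitz on $2B$.*

*Proof.* Let $c$ be the radius in (3). Outside an event of exponentially small probability, every ball of radius $c/2$ in the unit cube contains a pilot point. If $d_{\rm H}(G,H)>\rho/32$, then (3) gives a ball of radius $c$ inside one of the two sets and disjoint from the other. This ball contains a cube $Q_i$ with $i\le n_1$, so $H\notin\mathcal V$.

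Consider the $2m+1$ unit balls $D$ centred at $0$ and at $\pm10me_i$. Let $K_k$ be the least integer $K\in[1,\log^2n]$ such that each region
$$
\{(x,y):x\in x_k+A_kD,\ 0<\pm(y-u(x))\le Kt_k\}
$$
contains a pilot point, and let $K_k=\infty$ if there is none. These regions lie in the chart and have volume at least $cK/n$. So $\mathrm P(K_k>K)\le Ce^{-cK}$ for $K\le\log^2n$. Let $\mathcal E$ be the event that the ball condition holds and all the $K_k$ are finite. The two probability bounds follow.

Let $H\in\mathcal V$. Moving a point within its cube $Q_i$ changes $\xi=A_k^{-1}(x-x_k)$ and $(y-\ell_k(x))/t_k$ by at most $C/(nt_k)=o(1)$. By Proposition 1(ii), there is therefore a point within distance 2 of each $\pm10me_i$ at which $7w_k\le3$. There is also a point $\xi_0\in2B$ at which $7w_k\ge-2$.

The convex hull of the former points contains $8B$, so $7w_k\le3$ there. For $\xi\in4B$,
$$
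7w_k(\xi)\ge14w_k(\xi_0)-7w_k(2\xi_0-\xi)\ge-7.
$$
Thus $|w_k|\le1$ on $4B$, and convexity gives the Lipschitz bound on $2B$. ∎

Put $\Omega_k=K_k^{d+2}\omega_k$ and $\bar t=\max_kt_k$. In the next statement, sums and maxima run over the cells of all the charts.

**Proposition 3.** *On $\mathcal E$, for each $\theta\in(0,1]$ there is a kernel $h$ with*
$$
\mathcal R(h,\mathcal V)\le C(\theta+\bar t)^2\Big(\sum_k\Omega_k\Big)^2+C\theta^{-d-1}\sum_k\Omega_k^2, \tag{7}
$$
$$
\mathcal R(h,\mathcal V\cap\mathcal S)\le C(\theta^2+\bar t)^2\Big(\sum_k\Omega_k\Big)^2+C\theta^{-d-1}\sum_k\Omega_k^2. \tag{8}
$$

The kernel may depend on $G$ and on the pilot sample, since it serves only as a competitor of $\hat h$.

*Proof.* It suffices to estimate $J(u_H)$, $H\in\mathcal V$, in one chart, and then add the kernels.

Let $\phi$ be a smooth cutoff equal to 1 on $B/2$ and supported in $B$. Put $\phi_k=\phi(A_k^{-1}(\cdot-x_k))$ and $\varphi_k=\phi_k\prod_{l<k}(1-\phi_l)$. By Proposition 1(i), $\sum_k\varphi_k=1$ on $B(0,\rho/4)$ and $\|A_k\nabla\varphi_k\|\le C$. With $p_k=\nabla\ell_k$, define
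$$
R_k(x,y,p)=F(x,y,p)-F(x,y,p_k)-\langle\nabla_pF(x,y,p_k),p-p_k\rangle .
$$
Then
$$
F=F_0(x,y)+\langle F_1(x,y),p\rangle+\sum_k\varphi_kR_k,
$$
where $F_1=\sum_k\varphi_k\nabla_pF(x,y,p_k)$ and $|\partial_yF_0|\le C$. Proposition 2, applied to $H$ and to $G$, gives
$$
|u_H-u|\le2T_k,\qquad \|\nabla u_H-p_k\|+\|\nabla u-p_k\|\le14K_kb_k\quad\text{a.e. on }E_k(1). \tag{9}
$$

*The affine part.* Let $J_1$ be the integral of $F_0+\langle F_1,p\rangle$ along a graph. The divergence of the compactly supported field $x\mapsto\int_0^{u_H(x)}F_1(x,y)\,dy$ has integral zero. Hence
$$
J_1(u_H)=J_1(u)+\int\!\!\int_{u(x)}^{u_H(x)}D(x,y)\,dy\,dx,\qquad D=\partial_yF_0-\operatorname{div}_xF_1 .
$$
Extend $D$ by zero outside the chart. The kernel $J_1(u)+D(z)(\mathbf 1_G(z)-\delta)$ then gives an unbiased estimator of $J_1(u_H)$.

Since $\sum_k\nabla\varphi_k=0$ on the support of $F$,
$$
\operatorname{div}_xF_1=\sum_k\big\langle\nabla\varphi_k,\ \nabla_pF(x,y,p_k)-\nabla_pF(x,y,\nabla u(x))\big\rangle+O(1).
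$$
Now $\|\nabla\varphi_k\|\le Cb_k/t_k$ and $b_k^2\ge t_k$. So (9) yields $|D|\le C\sum_kK_kb_k^2t_k^{-1}\mathbf 1_{E_k(1)}(x)$ almost everywhere. By bounded overlap, the variance of the estimator is at most
$$
\frac Cn\int_{G\triangle H}D^2\le\frac Cn\sum_ka_kT_k\frac{K_k^2b_k^4}{t_k^2}\le C\sum_k\Omega_k^2 .
$$

*The remainders.* We have $|\partial_yR_k|\le C\|p-p_k\|^2$. Replacing $u_H$ by $\ell_k$ in the second argument of $R_k$ therefore gives
$$
\int\varphi_kR_k(x,u_H,\nabla u_H)\,dx=\int\Theta_k(\xi,\nabla w_k(\xi))\,d\xi+O(t_k\Omega_k), \tag{10}
$$
where, with $x=x_k+A_k\xi$,
$$
\Theta_k(\xi,q)=a_k\varphi_k(x)R_k\big(x,\ell_k(x),p_k+T_kA_k^{-1}q\big).
$$
This function vanishes for $\xi\notin B$. For $q\in2B$, its derivatives of order at most 1 in $\xi$ and at most $d+2$ in $q$ are bounded by $C\Omega_k$. Indeed, $R_k$ vanishes to second order at $p_k$, $\|T_kA_k^{-1}\|=7K_kb_k$, and $b_k\le C$.

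We expand $\Theta_k$ in ridge functions, by the Fourier argument familiar from approximation by hinge functions [8].

**Lemma 4.** *There is a function $\Gamma_k(\xi,e,s)$, vanishing unless $\xi,e\in B$ and $|s|\le2$, such that $\partial_s\Gamma_k$, $\partial_s^2\Gamma_k$ and $\nabla_\xi\partial_s\Gamma_k$ are bounded by $C\Omega_k$, and*
$$
\Theta_k(\xi,q)=\int\Gamma_k(\xi,e,\langle e,q\rangle)\,de,\qquad q\in B.
$$

*Proof.* Write $\phi(q/2)\Theta_k(\xi,q)=\int\hat\Theta(\xi,v)\exp(\mathrm i\langle v,q\rangle)\,dv$. Both $\hat\Theta$ and $\nabla_\xi\hat\Theta$ are bounded by $C\Omega_k(1+\|v\|)^{-m-3}$. Let $\phi_*$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $1/2\le\|e\|\le1$ put
$$
\Gamma_k(\xi,e,s)=\frac{\phi_*(s)\|e\|^m}{\int_{1/2}^1a^{m-1}da}\operatorname{Re}\int_0^\infty\hat\Theta(\xi,ae)\exp(\mathrm ias)\,a^{m-1}da,
$$
and put $\Gamma_k=0$ for other $e$. Differentiation under the integral gives the bounds. Polar coordinates in $e$ give the identity. ∎

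Give a point $z=(x,y)$ the coordinates $\xi=A_k^{-1}(x-x_k)$ and $\eta=(y-\ell_k(x))/T_k$. Then $dz=V_k\,d\xi\,d\eta$, where $V_k=a_kT_k\ge c/n$. Define
$$
h_k(z,\delta,z',\delta')=\frac{\delta(1-\delta')}{V_k^2\theta^{d+1}}\ \partial_s^2\Gamma_k\Big(\frac{\xi+\xi'}2,\frac{\xi'-\xi}\theta,\frac{\eta'-\eta}\theta\Big)\mathbf 1_{\{|\eta|\le3\}} .
$$
On the support of $h_k$ we have $\xi,\xi'\in\frac32B$, and both points lie in the chart because $T_k=o(1)$.

Denote the three arguments of $\Gamma_k$ by $\bar\xi,e,s$, and put
$$
g(\bar\xi)=\langle e,\nabla w_k(\bar\xi)\rangle,\qquad g_\theta(\bar\xi)=\frac{w_k(\bar\xi+\theta e/2)-w_k(\bar\xi-\theta e/2)}\theta .
$$
Under $H$, we have $\delta(1-\delta')=1$ exactly when $w_k(\xi)\le\eta<w_k(\xi')-\theta s$. This is a subinterval of $[-1,3]$ of length $\theta(g_\theta-s)_+$. Since $\int\partial_s^2\Gamma_k(\bar\xi,e,s)(a-s)_+\,ds=\Gamma_k(\bar\xi,e,a)$,
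$$
\mathrm E_HU(h_k)=\iint\Gamma_k(\bar\xi,e,g_\theta(\bar\xi))\,d\bar\xi\,de. \tag{11}
$$
By Lemma 4, the integral of $\Theta_k$ in (10) is the same expression with $g$ in place of $g_\theta$.

By convexity, both $g$ and $g_\theta$ lie between $g(\cdot-\theta e/2)$ and $g(\cdot+\theta e/2)$. As $|g|\le1$,
$$
\int_B|g_\theta-g|\le\mu\big((B+\theta e/2)\triangle(B-\theta e/2)\big)\le C\theta .
$$
So (11) differs from the integral of $\Theta_k$ by at most $C\theta\Omega_k$.

If $H\in\mathcal S$, then $g$ is $C$-Lipschitz on $2B$, because $\|A_k\|^2\le t_k$. The function $\Psi(\bar\xi)=\partial_s\Gamma_k(\bar\xi,e,g(\bar\xi))$ is then $C\Omega_k$-Lipschitz and supported in $B$. The two integrands differ by $\Psi\,(g_\theta-g)+O(\theta^2\Omega_k)$. Moreover, $g_\theta-g=\int_0^{1/2}\Delta_{a\theta e}g\,da$, and
$$
\int\Psi\,\Delta_vg=-\int\big(\Psi(\cdot+v)-\Psi\big)\big(g(\cdot+v)-g\big)=O(\Omega_k\|v\|^2).
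$$
In this case the difference is therefore at most $C\theta^2\Omega_k$.

It remains to bound the variance. Under $H$, regard a kernel $h$ as a function of $(z,z')$, and let $h^{(1)},h^{(2)}$ be its two marginal integrals. Hoeffding's variance formula gives
$$
\operatorname{var}U(h)\le Cn^{-1}\big(\|h^{(1)}\|_2^2+\|h^{(2)}\|_2^2\big)+Cn^{-2}\|h\|_2^2 .
$$
If $h_k\ne0$, then in the coordinates $(\xi,\eta)$ the two points are within $C\theta$ of each other and of the graph of $w_k$. Also $|h_k|\le C\Omega_kV_k^{-2}\theta^{-d-1}$. Therefore
$$
\|h_k\|_2^2\le C\Omega_k^2V_k^{-2}\theta^{-d-1},\qquad \|h_k^{(i)}\|_2^2\le C\Omega_k^2V_k^{-1}\theta^{-1}.
$$
The supports have bounded overlap in each variable, so $\operatorname{var}U(\sum_kh_k)\le C\theta^{-d-1}\sum_k\Omega_k^2$. Adding the kernel of the affine part proves (7) and (8). ∎

We can now prove the theorem. Given the pilot sample, the mean squared error of $L_n$ is at most $\mathcal R(\hat h,\mathcal V)$. If $G\in\mathcal S$, it is at most $\mathcal R(\hat h,\mathcal V\cap\mathcal S)$. The event $\mathcal E^c$ contributes $O(n^{-2})$. When we take expectations on $\mathcal E$ in (7) and (8), Proposition 2 and Minkowski's inequality allow us to replace $\Omega_k$ by $C\omega_k$.

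For $G\in\mathcal G$, take $\theta=n^{-(d-2)/((d+2)(d+3))}$, so that $\bar t\le C\theta$. Admissibility of $\hat h$, (7) and Proposition 1(iv) give
$$
\mathrm E(L_n-L_0)^2\le C\big(\theta^2n^{-4/(d+2)}+\theta^{-d-1}n^{-1}+n^{-2\alpha_d}\big)\le Cn^{-2\alpha_d}.
$$

For $G\in\mathcal S$, take $\theta=n^{-(d-1)/((d+1)(d+5))}$, so that $\bar t\le C\theta^2$. By Proposition 1(v), on $\mathcal E$ the right side of (7) is at most
$$
(\log n)^Cn^{-2(3d+9)/((d+1)(d+5))}=o(n^{-2\alpha_d}).
$$
The kernel of Proposition 3 is thus admissible, and (8) gives
$$
\mathrm E(L_n-L_0)^2\le C\big(\theta^4n^{-4/(d+1)}+\theta^{-d-1}n^{-(d+3)/(d+1)}+n^{-2}\big)\le Cn^{-2\beta_d}.\qquad∎
$$

### 4.2. Proof of Theorem 2

The auxiliary notation of Subsection 4.1 is no longer in force, and constants now depend only on $d$. Place the origin at the centre of the unit cube. A convex body $G\subset B(0,1/4)$ that contains a ball of radius $1/20$ belongs to $\mathcal G$, because $z+s(G-z)\subset G\cap B(z,s)$ for $z\in G$ and $s\le1$.

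For $d=2$, compare the centred square of side $1/4$ with the set obtained by cutting off a corner triangle with legs $n^{-1/2}$. The perimeters differ by $(2-\sqrt2)n^{-1/2}$. The laws of the two samples are within $1/2$ in total variation. This proves the assertion.

Let $d\ge3$. We use the method of two fuzzy hypotheses [16, Section 2.7], with two random convex bodies whose edge is rounded in different ways. Proposition 4 separates their areas. Proposition 5 shows that the sample does not distinguish them.

Write $z=(x,y)\in\mathbb R^{d-2}\times\mathbb R^2$, and put $t=n^{-2/(d+2)}$ and $\kappa=\lceil\log n\rceil$. Choose $N\asymp t^{-(d-2)/2}$ disjoint cubes $I_\nu=x_\nu+(-\sqrt t,\sqrt t)^{d-2}$ in $B(0,1/8)$. Each *box* $I_\nu\times(-t,t)^2$ has volume $2^d/n$. In it we use the coordinates
$$
\zeta=(\xi,\eta)=\big((x-x_\nu)/\sqrt t,\ y/t\big)\in(-1,1)^d .
$$
Put $\theta=\kappa^{-\gamma}N^{-1/(d+3)}$. The exponent $\gamma=\gamma(d)$ will be chosen last, and the constants $c,C$ do not depend on it.

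Let $g(s)=(1+s^2)/2$ for $|s|\le1$ and $g(s)=|s|$ otherwise. Define
$$
\psi_j(s)=\tfrac1{10}\kappa^{-6}(1-s^2)_+^\kappa\sin(j\kappa^3s),\qquad j=1,2.
$$
For large $n$, $|\psi_j''|\le1/2$ and $|\psi_j'|\le C\kappa^{-3}$. So for $0\le\sigma\le1$ the function $g+\sigma\psi_j$ is convex and 1-Lipschitz. On $[-1,1]$ it lies between $|s|$ and 1.

Let $X_1,\dots,X_N$ be independent copies of $X=(X^1,X^2)$. The components of $X$ are independent centred stationary Gaussian fields on $\mathbb R^d$ with spectral density
$$
S(\omega)=(1+\|\omega\|)^{-d-4}\log^{-4}(2+\|\omega\|).
$$
Their mean square second derivatives have increments of variance $O(|\log\|\zeta-\zeta'\||^{-3})$. A Gaussian field with such increments has a continuous version, and its supremum on a compact set has Gaussian tails [2, Theorems 1.4.1 and 2.1.1]. We may thus take the fields to be $C^2$, and the event
$$
\mathcal A=\{\|X_\nu\|_{C^2([-1,1]^d)}\le\kappa\text{ for all }\nu\}
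$$
has probability at least $1-CNe^{-c\kappa^2}=1-o(1)$.

Let $\chi(\zeta)=\chi_0(\xi)\chi_1(\eta)$. Both factors are smooth with values in $[0,1]$, equal to 1 when all coordinates lie in $[-\frac14,\frac14]$, and zero unless all lie in $[-\frac12,\frac12]$. Let $\tilde\chi$ be smooth, equal to 1 on $[-\frac34,\frac34]^d$ and supported in $(-1,1)^d$. Both cutoffs are taken to be zero outside the boxes. Define
$$
\Phi(z)=y+\kappa^{-7}\big(\sqrt{t^2+\|y\|^2},\,0\big)+\kappa^{-9}t\,\tilde\chi(\zeta)X_\nu(\zeta)\in\mathbb R^2,
$$
$$
F_j(z)=\Phi_1(z)+t\theta\,\big(g+\chi(\zeta)\psi_j\big)\Big(\frac{\Phi_2(z)}{t\theta}\Big).
$$
With the volume-preserving map $\Sigma(x,y)=(x,\ y_1+\kappa^{-7}\|x\|^2,\ y_2)$, put
$$
G_j=\{z\in B(0,1/4):F_j(\Sigma z)\le0\},\qquad j=1,2.
$$

**Proposition 4.** *For large $n$, on $\mathcal A$ the sets $G_1,G_2$ are convex members of $\mathcal G$, and*
$$
L_0(G_2)-L_0(G_1)\ge ct\theta\kappa^{-13/2}.
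$$
*Moreover, $\operatorname{var}(L_0(G_j)\mid\mathcal A)\le Ct^2/N$.*

*Proof.* The gradient of $F_j$ is bounded and locally Lipschitz, and $\partial_{y_1}F_j=1+o(1)$. Outside the boxes its Hessian is nonnegative. In a box, write $W=\Phi/t$ as a function of $\zeta$. The second derivative of $F_j/t$ along a unit vector $e=(e_\xi,e_\eta)$ is almost everywhere
$$
\partial_e^2W_1+(g'+\chi\psi_j')\partial_e^2W_2+\theta^{-1}(g''+\chi\psi_j'')(\partial_eW_2)^2+2\psi_j'\,\partial_e\chi\,\partial_eW_2+\theta\psi_j\,\partial_e^2\chi .
$$
The first two terms sum to at least $c\kappa^{-7}\|e_\eta\|^2-C\kappa^{-8}$. The last three vanish if $|W_2|>\theta$. Otherwise $g''+\chi\psi_j''\ge1/2$, and they sum to at least $-C\theta$. The total is thus at least $-C\kappa^{-8}\|e_\xi\|^2$.

In the original coordinates, the Hessian of $F_j$ is therefore at least $-C\kappa^{-8}\|v_x\|^2$ on a vector $(v_x,v_y)$. Composition with $\Sigma$ preserves $v_x$ and adds $2\kappa^{-7}(\partial_{y_1}F_j)\|v_x\|^2$. Hence $F_j\circ\Sigma$ is convex. It equals $y_1+|y_2|+o(1)$ uniformly on $B(0,1/4)$. So $G_j$ contains the ball of radius $1/20$ centred at $x=0$, $y=(-1/8,0)$.

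Next we compute the length of the rounded profile,
$$
l_j(\sigma)=\int_{-1}^1q(s+\sigma\psi_j'(s))\,ds,\qquad q(s)=\sqrt{1+s^2}.
$$
Taylor's formula and an integration by parts give
$$
l_j(\sigma)=\int q-\sigma\int q''\psi_j+\frac{\sigma^2}2\int q''(\psi_j')^2+O(\kappa^{-9}).
$$
The factor $(1-s^2)^\kappa$ has total variation 2 and derivative at most $2\kappa$ in absolute value. Integrating the oscillating terms by parts once more, we obtain
$$
l_j(\sigma)=\int q+\frac{\sigma^2j^2}{400\,\kappa^{6}}\int q''(s)(1-s^2)^{2\kappa}\,ds+O(\kappa^{-9}).
$$
In particular,
$$
l_2(\sigma)-l_1(\sigma)\ge c\sigma^2\kappa^{-13/2}-C\kappa^{-9}. \tag{12}
$$

The surfaces $\{F_1=0\}$ and $\{F_2=0\}$ can differ only where $x\in\bigcup_\nu I_\nu$ and $|\Phi_2|<t\theta$. On these pieces $\|\Phi\|\le2t\theta$, so $\|y\|\le t/4$ and $\chi=\chi_0(\xi)$.

The map $z\mapsto(x,\Phi(z))$ has differential within $C\kappa^{-7}$ of the identity, so it is a diffeomorphism of $\mathbb R^d$. It takes the piece over $I_\nu$ to the graph
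$$
\Phi_1=-t\theta\,(g+\chi_0(\xi)\psi_j)(\Phi_2/(t\theta)),\qquad |\Phi_2|<t\theta,
$$
whose slope in $x$ is $O(\sqrt t)$. This map and $\Sigma$ change areas by factors $1+O(\kappa^{-7})$. The corresponding piece of $\partial G_j$ therefore has area
$$
t^{d/2}\theta\Big(\int_{(-1,1)^{d-2}}l_j(\chi_0(\xi))\,d\xi+O(\kappa^{-7})\Big).
$$
Since $Nt^{d/2}\asymp t$, summing over $\nu$ and using (12) gives the stated gap.

Finally, $\{F_j=0\}$ is a $C$-Lipschitz graph over $(x,y_2)$. So $L_0(G_j)$ is a constant plus $N$ terms, one per box, each at most $Ct^{d/2}\le Ct/N$. These terms are independent given $\mathcal A$, which proves the variance bound. ∎

Let $\mathfrak h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance. It is at most twice the total variation distance and is subadditive over products. It is also at most its mean conditional value, given a variable with the same law under both hypotheses.

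**Proposition 5.** *Let $P_j$ be the law of the sample when $G=G_j$, averaged over the unconditioned fields. If $\gamma$ is large enough, then $\mathfrak h^2(P_1,P_2)\to0$.*

*Proof.* Define the planar sets
$$
D_j(\sigma)=\{(a,b):a+\theta(g+\sigma\psi_j)(b/\theta)\le0\},\qquad0\le\sigma\le1.
$$
The sets $D_1(\sigma)$ and $D_2(\sigma)$ differ by area at most $\theta^2$. The sets $D_j(\sigma)$ and $D_j(\sigma')$ differ by area at most $\theta^2|\sigma-\sigma'|$.

The next two lemmas treat a single point and a pair of points. In both, $W$ is a planar normal vector with arbitrary mean, covariance $\tau^2I$ and density $p$.

**Lemma 5.** *If $\tau\ge\theta$, then $|\mathrm P(W\in D_1(\sigma))-\mathrm P(W\in D_2(\sigma))|\le C\kappa^{-\kappa}$.*

*Proof.* The set $D_j(0)$ does not depend on $j$, and
$$
\mathrm P(W\in D_j(\sigma))-\mathrm P(W\in D_j(0))=\int_{-1}^1Y(s,j\kappa^3s)\,ds,
$$
where
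$$
Y(s,\varphi)=\theta^2\int_0^{-\sigma\kappa^{-6}(1-s^2)^\kappa(\sin\varphi)/10}p\big(\theta a-\theta(1+s^2)/2,\ \theta s\big)\,da .
$$
The function $Y$ is entire in $s$ and vanishes to order $\kappa$ at $\pm1$. Within distance $1/\kappa$ of $[-1,1]$ in the complex plane, $|1-s^2|^\kappa\le C$ and the arguments of $p$ have imaginary parts $O(\theta)$. Since $\tau\ge\theta$, we have $|Y|\le C$ there.

The Fourier coefficients $Y_l(s)$ with respect to $\varphi$ inherit these properties. For $l\ne0$, integrating by parts $\kappa$ times and using Cauchy's estimate gives
$$
\Big|\int_{-1}^1Y_l(s)\exp(\mathrm ilj\kappa^3s)\,ds\Big|\le C\kappa!\,\kappa^\kappa(|l|\kappa^3)^{-\kappa}\le C|l|^{-\kappa}\kappa^{-\kappa}.
$$
The term $l=0$ does not depend on $j$. Summing over $l\ne0$ proves the lemma. ∎

**Lemma 6.** *Let $\tau\ge10\theta$ and $v\in\mathbb R^2$, and let $\tilde p$ be the normal density with the mean of $W$ and covariance $2\tau^2I$. The laws of $(\mathbf 1_{D_j(\sigma)}(W),\mathbf 1_{D_j(\sigma)}(W+v))$, $j=1,2$, satisfy*
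$$
\mathfrak h^2\le C\theta^3\tau^{-1}\big(\tilde p(0)+\tilde p(-v)\big).
$$

*Proof.* Use the orthonormal coordinates $((a+b)/\sqrt2,(a-b)/\sqrt2)$, and put $Q=(-\infty,0]^2$ and $D_j=D_j(\sigma)$. Then
$$
D_j+Q\subset D_j,\qquad Q\setminus(-2\theta,0]^2\subset D_j\subset Q .
$$
Fix a pattern of two labels, and let $S_j$ be the set of values of $W$ that produce it under hypothesis $j$. The set $S_1\triangle S_2$ is covered by the squares $o+[-2\theta,0]^2$, $o\in\{0,-v\}$. Let $m_o\le4\theta^2$ be its area in the square at $o$. We claim that
$$
\mu(S_1\cap B(o,2\tau))\ge c\,m_o\tau/\theta. \tag{13}
$$
Assume $m_o>0$, so that the square meets $S_1\cup S_2$. For the pattern $(1,1)$, it follows that $S_1\supset o-(4\theta,4\theta)+Q$. For $(0,0)$, it follows that $S_1\supset o+(2\theta,2\theta)-Q$. In both cases the left side of (13) is at least $\tau^2/4$, which suffices.

For $(1,0)$ we may assume $v_1\ge v_2$. Then $v_1>0$, since otherwise both $S_j$ are empty. The set $S_j$ lies in $D_j\setminus(D_j-(v_1,v_1))$, which meets each line parallel to $(1,1)$ in length $\sqrt2v_1$. Hence $m_o\le C\theta\min(v_1,\theta)$.

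On the other hand, $S_1\supset(-v_1,0]\times(-\infty,-2\theta]$. We have $o_1\in\{0,-v_1\}$, and $o_2\le2\theta$ because the square meets $Q$. So $S_1\cap B(o,2\tau)$ contains a rectangle with sides $\min(v_1,\theta)$ and $\tau-4\theta$. This gives (13). The pattern $(0,1)$ follows by exchanging the two points.

By (13), each pattern contributes to $\mathfrak h^2$ at most
$$
\frac{\mathrm P(W\in S_1\triangle S_2)^2}{\mathrm P(W\in S_1)}\le\frac{C\theta^3}\tau\sum_o\frac{\sup_{B(o,2\tau)}p^2}{\inf_{B(o,2\tau)}p},
$$
with $0/0=0$. If $s=\|o-\mathrm EW\|/\tau$, the last ratio is at most $C\tau^{-2}\exp(-s^2/2+6s)\le C\tilde p(o)$. ∎

Write $\lesssim$ for an inequality up to a factor $C\kappa^C$. Given the points $\Sigma Z_i$, the labels outside the boxes are deterministic and are the same under both hypotheses. Labels in different boxes are independent.

Consider one box, with field $X$ and with $k$ points $\zeta_1,\dots,\zeta_k$. Given $k$, the points are independent and uniform on $(-1,1)^d$. We discard the event that two of them are within $1/n$ of each other, which has probability at most $Ck^2n^{-d}$.

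Let $W^i$ be the value of $\Phi/t$ at $\zeta_i$. The label of $\zeta_i$ is the indicator of $W^i\in D_j(\chi(\zeta_i))$. If $\tilde\chi(\zeta_i)=1$, then $W^i$ is a constant plus $\kappa^{-9}X(\zeta_i)$, and its density is $\lesssim1$.

*Step 1: conditional variances.* Let $\phi$ be a smooth cutoff equal to 1 on $B/2$ and supported in $\mathring B(0,1)$. A *test function* is a function
$$
f=\varrho^2\phi_0\big((\cdot-\zeta_0)/\varrho\big),\qquad 1/n\le\varrho\le1,
$$
where $\phi_0=\phi$ or $\phi_0=\langle\cdot,e\rangle\phi$ for a unit vector $e$. By scaling, $\int|\hat f|^2/S\le C\kappa^4$. The Cauchy–Schwarz inequality then gives, for all real $c_l$,
$$
\Big|\sum_lc_lf(\zeta_l)\Big|^2\le C\kappa^4\operatorname{var}\Big(\sum_lc_lX^1(\zeta_l)\Big).
$$
Suppose that $\tilde\chi(\zeta_i)=1$, and condition on linear combinations of the $X(\zeta_l)$ that vanish when $X$ is replaced by $f$. Applying the inequality to the regression residual shows that
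$$
W^i\text{ is conditionally normal with covariance }\tau^2I,\text{ where }\tau\gtrsim|f(\zeta_i)|. \tag{14}
$$

Call $\zeta_i$ *exposed* if $\chi(\zeta_i)\ne0$ and conditioning on all $X(\zeta_l)$, $l\ne i$, leaves $\tau<\theta$. These values determine all the other labels. By Lemma 5, switching the labelling rule of a point that is not exposed changes the joint law by at most $C\kappa^{-\kappa}$ in total variation. This holds whichever rules label the other points. In particular, $\mathfrak h^2\le Ck\kappa^{-\kappa}$ if no point is exposed.

*Step 2: location of an exposed point.* Let $\zeta_i$ be exposed. Then $k\ge2$. Let $\zeta_{i'}$ be its nearest neighbour, at distance $\delta$. The test function with $\phi_0=\phi$, centre $\zeta_i$ and radius $\min(\delta,1)$ gives $\delta^2\lesssim\theta$.

Remove $\zeta_i$. Among the remaining points, let $\varrho_1\le\varrho_2$ be the distances from $\zeta_{i'}$ to its two nearest neighbours, and let $\varrho_*\le\varrho_1$ be the smallest distance between any two points. Truncate these three numbers at 1, and set them equal to 1 if they are undefined. Let $e_0$ be the direction from $\zeta_{i'}$ to its nearest remaining neighbour, or any direction if there is none. We claim that
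$$
\varrho_1\delta\lesssim\theta,\qquad \varrho_2|\langle\zeta_i-\zeta_{i'},e\rangle|\lesssim\theta\quad\text{for unit vectors }e\perp e_0. \tag{15}
$$
Take $\varrho=\varrho_1$ with arbitrary $e$, or $\varrho=\varrho_2$ with $e\perp e_0$. The test function $\varrho\langle\cdot-\zeta_{i'},e\rangle\phi((\cdot-\zeta_{i'})/\varrho)$ vanishes at every point other than $\zeta_i$. If $\delta\le\varrho/2$, the claim follows from (14). If not, it follows from $\varrho\delta\le2\delta^2$.

By (15), $\zeta_i$ lies in a set determined by the other points and by $i'$, whose volume is
$$
\lesssim\theta^d\varrho_*^{-1}\varrho_2^{1-d}. \tag{16}
$$

*Step 3: information in such a configuration.* If $\zeta_i$ is exposed, the two laws of the labels in the box satisfy
$$
\mathfrak h^2\lesssim k\theta^3\varrho_*^{-2}. \tag{17}
$$
The density bound always gives $\mathfrak h^2\lesssim k\theta^2$. To prove (17), we may therefore assume $\varrho_*^2\ge\kappa^{C_1}\theta$ for a large constant $C_1$.

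Then $\delta\le\varrho_*/4$, so $\tilde\chi(\zeta_{i'})=1$. Every point other than $\zeta_i,\zeta_{i'}$ is at distance at least $\varrho_*/2$ from all the others, and by Step 2 it is not exposed. We label these points by rule 1 under both hypotheses, at a cost $Ck\kappa^{-\kappa}\le k\theta^3$ in total variation. We also replace $\chi(\zeta_{i'})$ by $\chi(\zeta_i)$ in the rule for $\zeta_{i'}$, at a cost $\lesssim\theta^2\delta\lesssim\theta^3/\varrho_*$.

Now condition on $v=W^{i'}-W^i$ and on the $X(\zeta_l)$, $l\ne i,i'$. The test function with $\phi_0=\phi$, centre $\zeta_{i'}$ and radius $\varrho_*$ equals $\varrho_*^2$ at both points of the pair and vanishes at the others. By (14), $\tau\gtrsim\varrho_*^2$, and $\tau\ge10\theta$ if $C_1$ is large. Lemma 6 therefore applies.

The expectations of $\tilde p(0)$ and $\tilde p(-v)$ are the densities at 0 of $W^i$ and $W^{i'}$, each convolved with $N(0,\tau^2I)$. They are thus $\lesssim1$. The triangle inequality for $\mathfrak h$ now gives (17).

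*Step 4: averaging.* Fix $i,i'$ and integrate (17) over $\zeta_i$ using (16). This leaves
$$
\lesssim k\theta^{d+3}\,\mathrm E\big(\varrho_*^{-3}\varrho_2^{1-d}\mathbf 1_{\{\varrho_*\ge1/n\}}\big).
$$
Each of $\varrho_*,\varrho_2$ is either 1 or the distance of a pair of points. If both are distances, the two pairs can be chosen distinct, because $\varrho_1\le\varrho_2$. There are at most $Ck^3$ choices.

For each choice, integrate first over a point that belongs only to the pair realizing $\varrho_*$. Since $d\ge3$,
$$
\int_{1/n\le\|\zeta\|\le1}\|\zeta\|^{-3}d\zeta\le C\kappa,\qquad\int_{\|\zeta\|\le1}\|\zeta\|^{1-d}d\zeta\le C .
$$
So the expectation is at most $Ck^3\kappa$.

Sum over $i,i'$, and note that $\kappa^{-\kappa}+n^{-d}\le\theta^{d+3}$ for large $n$. The mean squared Hellinger distance in a box with $k$ points is therefore $\lesssim k^6\theta^{d+3}$. As $k$ is binomial with mean $2^d$, we have $\mathrm Ek^6\le C$. Hence
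$$
\mathfrak h^2(P_1,P_2)\le C\kappa^CN\theta^{d+3}=C\kappa^{C-\gamma(d+3)},
$$
which tends to 0 for large $\gamma$. ∎

To finish, take as priors the laws of $G_1$ and $G_2$ given $\mathcal A$. By Proposition 5 and $\mathrm P(\mathcal A)\to1$, the resulting laws of the sample are at total variation distance $o(1)$.

By Proposition 4, the prior means of $L_0$ differ by at least $4s_n$, where
$$
s_n=ct\theta\kappa^{-13/2}\asymp n^{-\alpha_d}\kappa^{-\gamma-13/2}.
$$
Since $t/\sqrt N=o(s_n)$, under each prior $L_0$ is within $s_n$ of its mean with probability $1-o(1)$.

Given $\hat L$, decide for the hypothesis whose prior mean is closer to $\hat L$. The two error probabilities of this test sum to at least $1-o(1)$. So under one of the priors, $|\hat L-L_0|\ge s_n$ with probability at least $1/2-o(1)$. This proves the theorem. ∎

### 4.3. Proof of Corollary 1

We use the usual median device along dyadic sample sizes. Let $C_i$ be the constant of Theorem 1 for $r=\lambda=1/i$. Choose $i_k\to\infty$ so slowly that $C_{i_k}\le(\log k)^{2/5}$ for large $k$.

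For large $k$ and $2^k\le n<2^{k+1}$, form $J=\lceil16\log k\rceil$ disjoint groups of size $\lfloor2^k/J\rfloor$ from the first $2^k$ observations. Compute (4) in each group with $r=\lambda=1/i_k$, and let $\tilde L_n$ be a median of the results.

If $G\in\mathcal G(r,\lambda)$, then $G\in\mathcal G(1/i_k,1/i_k)$ for large $k$. By Theorem 1, each group has error greater than $2(\log k)^{1/5}\lfloor2^k/J\rfloor^{-\alpha_d}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-J/8}\le k^{-2}$. Since $\alpha_d\le4/5$, the Borel–Cantelli lemma gives the first assertion. The second follows in the same way, because $\beta_d\le4/5$. ∎
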